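\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Generalized\\ Singular Value Thresholding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Zhou and Ma evaluates the proximal operator of a convex,
increasing, differentiable function $f$ of the nuclear norm by soft
thresholding, at a level found by binary search. We give a short proof from
first principles. One monotone scalar function explains the search, and one
chain of inequalities gives both optimality and uniqueness. The only fact
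about matrices that we need is the singular value decomposition. We also
correct two slips in the original algorithm, after which the hypothesis
$f'(0)\le 1$ can be dropped.
\end{abstract}

\section{Problem, Notation and Background}

First-order methods such as proximal gradient descent and ADMM handle a
non-smooth regularizer through its proximal operator, which they evaluate at
every iteration \citep{parikh2014}. This note concerns regularizers
$f(\|X\|_*)$, where the nuclear norm $\|X\|_*$ is the sum of the singular
values of $X$. Given $\tau>0$ and $Y\in\mathbf{R}^{n_1\times n_2}$, the task is
to minimize
\begin{equation}\label{obj}
h(X)=\tau f(\|X\|_*)+\tfrac12\|X-Y\|_F^2,
\qquad X\in\mathbf{R}^{n_1\times n_2}.
\end{equation}
Throughout, $f:\mathbf{R}\to\mathbf{R}$ is convex, non-decreasing and
differentiable. Its derivative $g=f'$ is then non-negative and non-decreasing.
It is also continuous, since by Darboux's theorem a derivative has no jumps.

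We write $A^*$ for the transpose of $A$, and set
$\langle A,B\rangle=\mathrm{tr}(A^*B)$ and $x_+=\max(x,0)$. Let $Y$ have rank
$r$ and singular value decomposition (SVD) $Y=U\,\mathrm{diag}(\sigma_i)\,V^*$,
where $\sigma_1\ge\dots\ge\sigma_r>0$ and each of $U,V$ has $r$ orthonormal
columns. Soft thresholding at a level $t\ge0$ produces the matrix
\[
\mathcal{D}_t(Y)=U\,\mathrm{diag}\big((\sigma_i-t)_+\big)\,V^*,
\qquad\text{with}\qquad
\|\mathcal{D}_t(Y)\|_*=\sum_{i=1}^r(\sigma_i-t)_+ .
\]

The minimizer of \eqref{obj} was shown to have this form for the regularizers
$\|X\|_*$ \citep{cai2010}, $e^{\|X\|_*}$ \citep{zhang2014} and $\|X\|_*^2$
\citep{cavazza2018}, the last of which corresponds to $f(x)=(x_+)^2$.
\citet{zhou2020} treat a general $f$ with $f'(0)\le1$ and find the level by a
binary search among $r$ scalar equations. They show by induction that some
equation has an admissible root, and by contradiction that only one does. They
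then analyze the search and verify optimality, using a chain rule and the
subdifferential of the nuclear norm \citep{watson1992}.

Other routes to such results are known. \citet{grussler2018} obtain a nested
binary search for increasing convex functions of a wider family of norms,
through conjugates and the Moreau decomposition. \citet{friedlander2021} derive
proximal formulas for an increasing convex function of a general convex
function, through variational analysis. For $f(x)=x$, \citet{boas2016} avoid
subdifferentials by reducing to diagonal matrices and solving the resulting
scalar problems by cases.

The proof below uses no subdifferential calculus, conjugates or reduction to
diagonal matrices, and none of the results just cited. It views the $r$
equations as pieces of a single monotone equation, whose root is the slope of a
tangent line to $\tau f$ that certifies optimality. The ingredients are
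classical. Locating a threshold as the root of a monotone function is standard
for projections onto level sets and epigraphs and for the squared $\ell_1$ norm
\citep[Chapter~6]{beck2017}. The residual $Y-\mathcal{D}_t(Y)$ already serves
as the certificate in \citet{cai2010}, and our estimate for it is the usual
H\"older inequality between the spectral and nuclear norms. The theorem and the
algorithm are due to Zhou and Ma. What this note adds is the shorter argument
and two corrections to the algorithm, whose necessity is shown in
Remark~\ref{printed}.

\section{Main Results}

Put $\sigma_{r+1}=0$. For $t\in\mathbf{R}$ and $1\le j\le r$, define
\[
\phi(t)=t-\tau g\Big(\sum_{i=1}^r(\sigma_i-t)_+\Big),
\qquad
\phi_j(t)=t-\tau g\Big(\sum_{i=1}^j(\sigma_i-t)\Big).
\]
The equations of Zhou and Ma are $\phi_j(t)=0$. Since the $\sigma_i$ are
sorted,
\begin{equation}\label{agree}
\phi_j=\phi\quad\text{on }[\sigma_{j+1},\sigma_j].
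\end{equation}

\begin{lem}\label{roots}
Each of $\phi,\phi_1,\dots,\phi_r$ is strictly increasing and has exactly one
zero, which is non-negative.
\end{lem}

\begin{proof}
Each has the form $t-c(t)$ with $c$ continuous, non-negative and
non-increasing. Such a function is strictly increasing, is at most $0$ at
$t=0$, and is at least $0$ at $t=c(0)$. The intermediate value theorem gives
the zero.
\end{proof}

Call these zeros $t^*,t_1,\dots,t_r$, and let $j^*$ be the number of indices
$i$ with $\sigma_i>t^*$.

\begin{algorithm}[H]
\caption{The threshold search of \citet{zhou2020}, corrected}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $g$, $\tau$ and $\sigma_1,\dots,\sigma_r$
\STATE \textbf{Output:} an index and a threshold
\STATE \textbf{if} $\tau g(0)\ge\sigma_1$ \textbf{then return} $(0,\sigma_1)$
\STATE $L\gets1$, $R\gets r$
\WHILE{$L\le R$}
  \STATE $M\gets\lceil(L+R)/2\rceil$; find the zero $t_M$ of $\phi_M$
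  \STATE \textbf{if} $t_M\ge\sigma_M$ \textbf{then} $R\gets M-1$
  \STATE \textbf{else if} $t_M<\sigma_{M+1}$ \textbf{then} $L\gets M+1$
  \STATE \textbf{else return} $(M,t_M)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{search}
If $j^*=0$, Algorithm~\ref{alg} returns $(0,\sigma_1)$. Otherwise it returns
$(j^*,t^*)$ within $\lfloor\log_2r\rfloor+1$ passes of the loop.
\end{lem}

\begin{proof}
The first test reads $\phi(\sigma_1)\le0$, which means $\sigma_1\le t^*$, that
is, $j^*=0$. Now let $j^*\ge1$. By Lemma~\ref{roots} and \eqref{agree}, for
$s\in\{\sigma_M,\sigma_{M+1}\}$,
\[
t_M<s\iff\phi_M(s)>0\iff\phi(s)>0\iff t^*<s .
\]
So the two tests in the loop read $j^*<M$ and $j^*>M$, and the loop is the
ordinary binary search for $j^*$ in $\{1,\dots,r\}$. Finally, $t^*$ lies in
$[\sigma_{j^*+1},\sigma_{j^*}]$, so $\phi_{j^*}(t^*)=0$ by \eqref{agree}, and
$t_{j^*}=t^*$.
\end{proof}

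\begin{defn}
The generalized singular value thresholding operator is
$\mathcal{H}_\tau(Y)=\mathcal{D}_t(Y)$, with $t$ the threshold returned by
Algorithm~\ref{alg}.
\end{defn}

By Lemma~\ref{search}, $\mathcal{H}_\tau(Y)=\mathcal{D}_{t^*}(Y)$ for every
$Y$; when $j^*=0$, both sides are zero. We can now prove the theorem.

\begin{thm}\label{main}
Let $f:\mathbf{R}\to\mathbf{R}$ be convex, non-decreasing and differentiable,
let $\tau>0$, and let $Y\in\mathbf{R}^{n_1\times n_2}$. Then
$\hat X=\mathcal{H}_\tau(Y)$ is the unique minimizer of \eqref{obj}. In fact,
\begin{equation}\label{growth}
h(X)\ge h(\hat X)+\tfrac12\|X-\hat X\|_F^2\qquad\text{for all }X .
\end{equation}
\end{thm}

\begin{proof}
Write $t=t^*\ge0$. Then $\hat X=\mathcal{D}_t(Y)$, and $\phi(t)=0$ says that
$t=\tau f'(\|\hat X\|_*)$. The residual
\[
Z=Y-\hat X=U\,\mathrm{diag}\big(\min(\sigma_i,t)\big)\,V^*
\]
maps unit vectors to vectors of length at most $t$. Hence, for any $X$ with SVD
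$X=\sum_k s_kp_kq_k^*$,
\[
\langle Z,X\rangle=\sum_k s_k\,p_k^*Zq_k\le t\|X\|_*,
\qquad
\langle Z,\hat X\rangle=\sum_{i=1}^r\min(\sigma_i,t)(\sigma_i-t)_+
=t\|\hat X\|_* .
\]
The convex function $\tau f$ lies above its tangent at $\|\hat X\|_*$, whose
slope is $t$. Therefore
\[
\tau f(\|X\|_*)-\tau f(\|\hat X\|_*)
\;\ge\; t\|X\|_*-t\|\hat X\|_*
\;\ge\;\langle Z,X-\hat X\rangle .
\]
Since $X-Y=(X-\hat X)-Z$, we also have
\[
\tfrac12\|X-Y\|_F^2-\tfrac12\|\hat X-Y\|_F^2
=\tfrac12\|X-\hat X\|_F^2-\langle Z,X-\hat X\rangle .
\]
Adding the last two displays gives \eqref{growth}.
\end{proof}

\begin{rem}\label{printed}
Theorem~\ref{main} contains Theorem~1 of \citet{zhou2020} on every input for
which the latter, read literally, is defined and true. That theorem assumes
$g(0)\le1$, and its algorithm differs from Algorithm~\ref{alg} in two ways: the
first test is $\tau\ge\sigma_1$, and the updates are $R\gets M$ and $L\gets M$.
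(It also takes $\sigma_{r+1}=-\infty$, which makes no difference because
$t_r\ge0$.) There are three cases.
\begin{enumerate}
\item If $\sigma_1\le\tau g(0)$, both versions give the zero matrix.

\item If $\sigma_1>\tau$, both versions enter the loop. They share the exit
condition $\sigma_{M+1}\le t_M<\sigma_M$, which by the proof of
Lemma~\ref{search} holds only for $M=j^*$. So they agree whenever the original
halts. It does not always halt: for $f(x)=e^x$, $\tau=1$ and
$Y=\mathrm{diag}(2,1)$, we have $\phi_2(\sigma_2)=1-e<0$, so $t_2>\sigma_2$ and
the state $(L,R)=(1,2)$ repeats forever. This is why the updates are changed.

\item If $\tau g(0)<\sigma_1\le\tau$, the original gives the zero matrix,
whereas the minimizer has rank $j^*\ge1$. The printed statement is thus false
in this range, which is empty when $g(0)=1$. For a direct check, take
$f(x)=e^x/2$, $\tau=1$ and the $1\times1$ matrix $Y=1$. Then
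$h(x)=\frac12e^{|x|}+\frac12(x-1)^2$ has right derivative $-\frac12$ at $0$, so
$0$ is not a minimizer. This is why the first test is changed.
\end{enumerate}
\end{rem}

\end{document}
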